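\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}{{\sl Proof\/}:\ \ }{\hfill$\Box$\vspace{\baselineskip}}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\g}{\mathbf g}
\newcommand{\w}{\mathbf w}
\newcommand{\p}{\mathbf p}
\newcommand{\z}{\mathbf z}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\ba}{\mathbf a}
\newcommand{\bt}{\mathbf t}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{On Distributed Coordinate Descent with Sign Updates: Nearly Dimension-Free Convergence and a Barrier to Acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how fast $d$ machines can minimize a smooth and strongly convex function with condition number $\kappa$ when each of them sends one partial derivative per round through a fixed quantizer. Close to the optimum, such a quantizer conveys only signs, and the known guarantees for sign-based methods lose a factor of $d$ in the number of rounds. We show that this loss is avoidable. We give a coordinate descent algorithm that uses only signs and converges linearly with round complexity $\kappa^{3/2}\,\mathrm{polylog}(d,\kappa)\log(1/\epsilon)$. We also show that a polynomial loss in $\kappa$ is unavoidable. In high dimension, every deterministic algorithm needs $\Omega(\kappa^{3/4}\log(1/\epsilon))$ rounds. The same bound holds, for small $\epsilon$, for every fixed scalar quantizer with finitely many thresholds near the origin. Hence, no such quantizer allows a deterministic algorithm to attain the accelerated rate $\sqrt\kappa\log(1/\epsilon)$.
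\end{abstract}

\section{Introduction}\label{sec:intro}

Large optimization problems are often solved by splitting the variables among many machines. In distributed coordinate descent \cite{hydra}, every machine computes partial derivatives at a common iterate and sends them to the others. Since the channels have finite capacity, these messages must be quantized.

In \cite{source}, El Gamal and Lai asked whether coordinate descent still converges when the messages pass through a fixed quantizer, and how the quantizer affects its speed. They answered these questions for one algorithm and a uniform quantizer that is fine enough to be treated as a small perturbation. Other papers allow the quantizer to change during the run. In \cite{pu,maintain}, linear convergence was preserved by shrinking the quantization cells. In \cite{pu,lin}, accelerated rates were obtained with quantizers that are refined over time.

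Much less is known when the quantizer is fixed and coarse. Near the optimum, all partial derivatives fall in the cells adjacent to zero, so the basic case is the one in which only signs are sent. Sign descent was analyzed in \cite{karimi,signsgd,balles}. Its rate is governed by the smoothness constant in the $\ell_\infty$ norm, which can be $d$ times the Euclidean one. A similar factor appears in \cite{limited}. In \cite{ramdas}, signs were used for a line search along one random coordinate at a time, so the number of rounds is again at least linear in $d$. In \cite{anikin}, simultaneous bisection of all coordinates was shown to be optimal on a restricted class of functions. On the negative side, the examples in \cite{feedback} concern particular algorithms, and the limits on acceleration in \cite{devolder} concern errors chosen by an adversary. To our knowledge, the best lower bound for arbitrary algorithms that receive true signs is the bound $\Omega(\sqrt\kappa\log(1/\epsilon))$ for exact gradients \cite{ny,nesterov}. This leaves two questions. Must the loss of all magnitudes cost a power of $d$? Can a sufficiently clever algorithm recover the accelerated rate?

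In this paper, we answer both questions negatively, the second for deterministic algorithms. We first give an algorithm that needs $\kappa^{3/2}\,\mathrm{polylog}(d,\kappa)\log(1/\epsilon)$ rounds of one bit per machine. It uses no function values, gradient norms, dithering or error feedback. Moreover, $\kappa^{3/2}$ can be replaced by the same power of the condition number under the best diagonal scaling, and that scaling need not be known. We then prove that every deterministic algorithm needs $\Omega(\kappa^{3/4}\log(1/\epsilon))$ rounds, in a dimension that is polynomial in $\kappa$ and $\log(1/\epsilon)$. We do not close the gap between the two exponents.

The idea of increasing or decreasing each step size according to sign changes is that of Rprop \cite{rprop}. Our algorithm adds phases of about $\sqrt\kappa$ rounds, within which a coordinate stops at its first sign change. Its analysis uses the dyadic argument of Rademacher and Menshov \cite{kashin}. The lower bound uses the resisting oracle and the chain of hidden directions from \cite{ny}. Its new ingredient is a smooth penalty, related to the conditional value-at-risk \cite{cvar}, that conceals each direction of the chain for about $\kappa^{1/4}$ rounds.

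Section~\ref{sec:formulation} describes the model, and Section~\ref{sec:algorithm} presents the algorithm. Its convergence is analyzed in Section~\ref{sec:convergence}. The lower bound is proved in Section~\ref{sec:lower}, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:formulation}

The goal is to minimize a function $f:\mathbb R^d\to\mathbb R$ that is $L$-smooth and $m$-strongly convex. We write $\kappa=L/m$, and we denote the minimizer by $\x^*$. The machines know $L$, $m$, an initial point $\x_0$, and a bound $R\ge\|\x_0-\x^*\|$. Given $0<\epsilon\le R$, they must output $\hat\x$ such that $\|\hat\x-\x^*\|\le\epsilon$.

As in \cite{source}, machine $i$ can compute $\partial_i f$, and it communicates through a fixed scalar quantizer $Q$. In one \emph{round}, the machines hold a common point $\x$, and machine $i$ broadcasts $Q(\partial_i f(\x))$. A \emph{deterministic algorithm} is any rule that selects the query points and the output from the messages of the earlier rounds. Its computation and memory are not restricted.

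Our algorithm uses only $\sigma(a)=\mathrm{sgn}\,Q(a)\in\{-1,0,1\}$. It requires that, for some $\Delta\ge0$,
\begin{equation}\label{eq:quant}
a\,\sigma(a)\ge0\ \text{ for all } a,\qquad \sigma(a)=0\ \text{ only if }\ |a|\le\Delta/2 .
\end{equation}
The uniform quantizer of \cite{source} satisfies (\ref{eq:quant}) with $\Delta$ equal to its resolution. The one-bit quantizer, which sends $1$ if $a\ge0$ and $-1$ otherwise, satisfies it with $\Delta=0$.

We use the following standard facts \cite{nesterov}. For all $\x$ and $\y$,
\begin{equation}\label{eq:breg}
\max\Big\{\frac m2\|\y-\x\|^2,\ \frac{\|\nabla f(\y)-\nabla f(\x)\|^2}{2L}\Big\}
\le f(\y)-f(\x)-\langle\nabla f(\x),\y-\x\rangle\le\frac L2\|\y-\x\|^2,
\end{equation}
and $f(\x)-f(\x^*)\le\|\nabla f(\x)\|^2/(2m)$. Conversely, a differentiable convex function that satisfies the upper bound in (\ref{eq:breg}) is $L$-smooth. Also, if $W$ is $\mu$-strongly convex and $\mathcal C$ is closed and convex, then $\bv\mapsto\max_{\p\in\mathcal C}\{\langle\p,\bv\rangle-W(\p)\}$ is $(1/\mu)$-smooth, and its gradient is the maximizer.

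We write $a_+=\max\{a,0\}$ and $\one$ for the all-ones vector. The vector $\w_S$ agrees with $\w$ on the index set $S$ and is zero elsewhere.

\section{Sign-Quantized Coordinate Descent}\label{sec:algorithm}

The algorithm keeps a step size $w_i$ for each coordinate and works in \emph{phases} of $2^q$ rounds. During a phase, each coordinate moves at constant speed against its initial sign, and it stops as soon as its sign changes. At the end of the phase, the coordinates that never stopped double their step sizes. The others halve theirs, subject to a floor. An \emph{epoch} consists of $P$ phases.

Let $q$ be the least integer with $2^q\ge20\sqrt\kappa+2$, and let $K=2^q-1$. Let $P$ be the least positive integer such that
\begin{equation}\label{eq:P}
4^P>128\,d\kappa q^2P^2 .
\end{equation}
Then $q=O(\log 2\kappa)$ and $P=O(\log 2d\kappa)$. The floor $\theta_j$ in epoch $j$ is defined by
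\begin{equation}\label{eq:param}
\eta=\frac1{64\kappa q^2P},\qquad U_j=LR^2(1-\eta)^j,\qquad \theta_j=\sqrt{\frac{\eta U_j}{4PLd}} .
\end{equation}

\begin{center}
\begin{tabular}{l}
{\bf Algorithm:} Sign-Quantized Coordinate Descent\\
\hline\hline
1: $\x=\x_0$, $\w=\theta_0\one$, $j=0$\\
2: {\bf while} $U_j>m\epsilon^2/2$ {\bf do}\\
3: \quad {\bf repeat} $P$ times\\
4: \qquad $\y_0=\x$; machine $i$ sends $s_i=\sigma(\partial_if(\y_0))$; $S_0=\{i:s_i\ne0\}$\\
5: \qquad {\bf for} $t=0,1,\dots,K-1$ {\bf do}\\
6: \qquad\quad $y_{t+1,i}=y_{t,i}-w_is_i$ for $i\in S_t$, and $y_{t+1,i}=y_{t,i}$ otherwise\\
7: \qquad\quad machine $i$ sends $\sigma(\partial_if(\y_{t+1}))$; $S_{t+1}=\{i\in S_t:\sigma(\partial_if(\y_{t+1}))=s_i\}$\\
8: \qquad $\x=\y_K$; $w_i\leftarrow2w_i$ for $i\in S_K$, and $w_i\leftarrow\max\{w_i/2,\theta_j\}$ otherwise\\
9: \quad $j\leftarrow j+1$\\
10: output $\hat\x=\x$
\end{tabular}
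\end{center}

Every machine can track $\x$ and $\w$ from the broadcast signs. The motion of coordinate $i$ depends only on the messages of machine $i$.

\section{Convergence Analysis}\label{sec:convergence}

This section bounds the number of rounds used by the algorithm. The proof shows that every coordinate stops at least once per epoch. A large gradient must therefore vary considerably during the epoch, and such a variation forces a potential function to decrease.

\begin{theorem}\label{thm:upper}
Suppose that (\ref{eq:quant}) holds with $\Delta\le m\epsilon/\sqrt d$, as it does for the one-bit quantizer. Then the algorithm outputs $\hat\x$ with $\|\hat\x-\x^*\|\le\epsilon$ after
\[
O\Big(\kappa^{3/2}\,\log^2(2\kappa)\,\log^2(2d\kappa)\,\log\frac{2\kappa R}{\epsilon}\Big)
\]
rounds.
\end{theorem}

\begin{pf}
We first consider one phase of epoch $j$. Let $f_t=f(\y_t)$ and $\g_t=\nabla f(\y_t)$. Let $S=S_K$, and let $F$ be its complement. Define
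\[
p_t=\sum_{i\in S_t}w_i|g_{t,i}|,\qquad c_t=\frac L2\|\w_{S_t}\|^2,\qquad D=f_0-f_K,\qquad E=D+L\|\w\|^2 .
\]

{\bf Step 1} (descent within a phase):

For $i\in S_t$, we have $s_ig_{t,i}=|g_{t,i}|$, and hence $-s_ig_{t+1,i}\le|g_{t+1,i}-g_{t,i}|$. By (\ref{eq:breg}),
\begin{align*}
f_{t+1}-f_t&\le\langle\g_{t+1},\y_{t+1}-\y_t\rangle-\frac{\|\g_{t+1}-\g_t\|^2}{2L}\\
&\le-p_{t+1}+\|\w_{S_t\setminus S_{t+1}}\|\,\|\g_{t+1}-\g_t\|-\frac{\|\g_{t+1}-\g_t\|^2}{2L}
\ \le\ -p_{t+1}+c_t-c_{t+1}.
\end{align*}
Thus, $f_t+c_t$ is nonincreasing, and
\begin{equation}\label{eq:power}
\sum_{t=1}^Kp_t\le D+\frac L2\|\w_F\|^2\le E .
\end{equation}
Since the left side is nonnegative, we also get $E\ge\frac L2\|\w\|^2\ge c_0$. The upper bound in (\ref{eq:breg}) gives $p_0\le f_0-f_1+c_0$. As $f_K-f_1\le c_0$, it follows that $p_0\le D+2c_0\le E$. Therefore, $\sum_{t=0}^Kp_t\le2E$.

For $r<t$, the vector $\y_t-\y_r$ is supported on $S_r$, and its $i$th entry has magnitude at most $(t-r)w_i$. Hence,
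\begin{equation}\label{eq:window}
f_t-f_r-\langle\g_r,\y_t-\y_r\rangle\le c_r-c_t+(t-r)p_r .
\end{equation}

{\bf Step 2} (a potential function):

Choose $r\in\{1,\dots,(K+1)/2\}$ with the smallest $p_r$. By (\ref{eq:power}), $(K-r)p_r\le2D+L\|\w_F\|^2$. The coordinates in $S$ move in every round, so
\[
\|\y_K-\y_r\|\ge\frac{K-1}2\|\w_S\|\ge10\sqrt\kappa\,\|\w_S\| .
\]
From (\ref{eq:breg}) and (\ref{eq:window}) with $t=K$, we get
\begin{equation}\label{eq:survive}
50L\|\w_S\|^2\le2D+\frac32L\|\w_F\|^2 .
\end{equation}
Define
\[
V=f(\x)-f(\x^*)+4L\|\w\|^2,
\]
and let $V^+$ and $\w^+$ be the values after the phase. We have $\|\w^+\|^2\le4\|\w_S\|^2+\frac14\|\w_F\|^2+d\theta_j^2$. Applying (\ref{eq:survive}) to one half of $D$ gives
\begin{equation}\label{eq:lyap}
V-V^+\ge D-12L\|\w_S\|^2+3L\|\w_F\|^2-4Ld\theta_j^2\ge\frac E2-4Ld\theta_j^2 .
\end{equation}

{\bf Step 3} (variation of the gradient):

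Let $\omega_i=\max_tg_{t,i}-\min_tg_{t,i}$, where $t$ ranges over the phase. For $h\in\{1,2,4,\dots,2^{q-1}\}$, define
\[
b_{h,i}=\Big(\frac1h\sum_{r=0}^{K-h}(g_{r+h,i}-g_{r,i})^2\Big)^{1/2}.
\]
By (\ref{eq:breg}) and (\ref{eq:window}),
\[
\sum_ib_{h,i}^2\le\frac{2L}h\sum_{r=0}^{K-h}(c_r-c_{r+h}+hp_r)\le2L(c_0+2E)\le6LE .
\]
Consider a dyadic subinterval of $\{0,\dots,K\}$ of length $h$. The averages of $g_{t,i}$ over this interval and over its parent differ by $\pm\frac1{2h}\sum_r(g_{r+h,i}-g_{r,i})$, where $r$ ranges over the left half of the parent. By the Cauchy--Schwarz inequality, this is at most $b_{h,i}/2$ in magnitude. Every $g_{t,i}$ is therefore within $\frac12\sum_hb_{h,i}$ of the average over the whole phase. It follows that $\omega_i\le\sum_hb_{h,i}$, and
\begin{equation}\label{eq:osc}
\|\boldsymbol\omega\|\le q\sqrt{6LE}.
\end{equation}

{\bf Step 4} (one epoch):

Let $V_j$ be the potential at the start of epoch $j$. We prove that $V_j\le U_j$ by induction. Initially, $V_0\le LR^2/2+\eta U_0/P\le U_0$.

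Suppose that $V_j\le U_j$ and that epoch $j$ is executed. Let $\Sigma\ge0$ be the sum of $E$ over its phases. By (\ref{eq:lyap}) and (\ref{eq:param}),
\begin{equation}\label{eq:epoch}
V_{j+1}\le V_j-\frac\Sigma2+\eta U_j\le2U_j .
\end{equation}
All step sizes are at least $\theta_j$ at the start of the epoch. If some coordinate belonged to $S$ in all $P$ phases, then we would have
\begin{equation}\label{eq:mustflip}
V_{j+1}\ge4L\cdot4^P\theta_j^2=\frac{4^P\,U_j}{64\,d\kappa q^2P^2}>2U_j,
\end{equation}
which contradicts (\ref{eq:epoch}). Hence, for every $i$, the interval spanned by the values of $\partial_if$ at the query points of the epoch meets $[-\Delta/2,\Delta/2]$. Consecutive phases share an endpoint, so the length of this interval is at most the sum of $\omega_i$ over the phases. By (\ref{eq:osc}), the starting point $\x$ of the epoch satisfies
\[
\|\nabla f(\x)\|\le q\sqrt{6LP\Sigma}+\frac{\Delta\sqrt d}2 .
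\]
Also, $4L\|\w\|^2\le8E$ in the first phase. Since $q\ge5$ and $d\Delta^2/(4m)\le m\epsilon^2/4\le U_j/2$, we obtain
\[
V_j\le6\kappa q^2P\Sigma+\frac{d\Delta^2}{4m}+8\Sigma\le8\kappa q^2P\Sigma+\frac{U_j}2 .
\]
That is, $\Sigma/2\ge4\eta(V_j-U_j/2)$. Substituting in (\ref{eq:epoch}) gives
\[
V_{j+1}\le(1-4\eta)V_j+3\eta U_j\le U_{j+1}.
\]

At termination, $\frac m2\|\hat\x-\x^*\|^2\le V_j\le m\epsilon^2/2$. There are at most $\lceil\eta^{-1}\ln(2\kappa R^2/\epsilon^2)\rceil$ epochs, and each has $2^qP=O(\sqrt\kappa\,P)$ rounds.
\end{pf}

Signs do not depend on the units in which the coordinates are measured. As a result, the algorithm benefits from the best diagonal scaling without computing it.

\begin{corollary}\label{cor:diag}
Let $\Delta=0$. Suppose that $\z\mapsto f(H\z)$ has condition number at most $\kappa'\le\kappa$ for some unknown positive diagonal matrix $H$. Run the algorithm with $\kappa'$ in place of $\kappa$ in the definitions of $q$ and $\eta$, with $\kappa^3$ in place of $\kappa$ in (\ref{eq:P}), and with $\theta_j/\sqrt\kappa$ in place of $\theta_j$. Then Theorem~\ref{thm:upper} holds with the factor $\kappa^{3/2}$ replaced by $(\kappa')^{3/2}$.
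\end{corollary}

\begin{pf}
Scale $H$ so that $f(H\z)$ is $L$-smooth and $(L/\kappa')$-strongly convex. Comparing the two functions along the coordinate axes gives $1/\kappa\le H_{ii}^2\le\kappa$. In the variable $\z$, the run has step sizes $w_i/H_{ii}$ and floors between $\theta_j/\kappa$ and $\theta_j$. The upper bound on the floors preserves (\ref{eq:lyap}) and $V_0\le U_0$. The lower bound costs a factor $\kappa^2$ in (\ref{eq:mustflip}), which the new choice of $P$ absorbs. The proof therefore gives $f(\x)-f(\x^*)\le U_j$ at the start of every epoch and at termination, with the new value of $\eta$.
\end{pf}

For comparison, the search for per-coordinate step sizes in \cite{kunstner} uses exact gradients and function values, and its iteration bound is proportional to $\sqrt d\,\kappa'$.

\section{Lower Bound}\label{sec:lower}

We now show that the accelerated rate is out of reach. The only assumption on the quantizer is that it does not distinguish between small negative numbers. It may report all other numbers exactly.

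\begin{theorem}\label{thm:lower}
Suppose that $\tau=\lfloor(\kappa/1100)^{1/4}\rfloor\ge2$ and that $Q$ is constant on $(-6LR,0)$. Let
\[
d\ge1200\,\tau^4(T+2)(T/\tau+\tau^2+1).
\]
For every deterministic algorithm that uses $T$ rounds, there is an $L$-smooth and $m$-strongly convex function with $\|\x_0-\x^*\|\le R$ for which
\[
\|\hat\x-\x^*\|\ge\frac R{20}\,e^{-T/\tau^3}.
\]
In particular, accuracy $\epsilon$ requires $T\ge\tau^3\ln\frac R{20\epsilon}$, where $\tau^3=\Theta(\kappa^{3/4})$.
\end{theorem}

The function below is a chain of blocks, each with one hidden direction. About $\tau^2$ of these directions must be found to reduce the error by a constant factor. An exact gradient would reveal the next direction at once. Here, that direction lies among many coordinates whose partial derivatives are all negative, and only a fraction $1/(2\tau)$ of the block can be ruled out in each round.

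\begin{pf}
Define
\[
N=\tau^2,\qquad \alpha=1+\frac1N,\qquad \ell_k=\alpha^{-k},\qquad n=1200N^2(T+2),\qquad M_0=\lfloor T/\tau\rfloor+1,\qquad M=M_0+N .
\]
We use $M$ blocks of $n$ coordinates, and write $\x=(\x^1,\dots,\x^M)$. Any remaining coordinates receive a separate term $\frac m2(x_i-x_{0,i})^2$ and play no role.

In this proof, norms and gradients refer to the normalized inner product $\langle\bu,\bv\rangle=\frac1n\sum_iu_iv_i$. For $\bv\in\mathbb R^n$, the mean of its entries is $\bar v=\langle\bv,\one\rangle$. We construct a $1$-strongly convex and $1100N^2$-smooth function $f$ with $\|\x^*\|\le\sqrt{8N}$. The function required by the theorem is then
\begin{equation}\label{eq:rescale}
\y\mapsto m\beta^2n\,f\big((\y-\x_0)/\beta\big),\qquad \beta=R/\sqrt{8Nn}.
\end{equation}
Its partial derivatives are $m\beta$ times the entries of $\nabla f$.

{\bf Step 1} (the penalty):

Let $\mathcal C$ be the convex cone $\{\p\in\mathbb R^n:0\le p_i\le2\tau\bar p\text{ for all }i\}$. For $\z\in[0,\frac1{2N}]^n$ and $t\le2$, put $a_i=(t+z_i)_+$, and define
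\[
W(\p)=\frac1{128}\Big(4\bar p^2-\bar p\,\langle\p,\ba\rangle+\frac{\|\p\|^2}{8N^2}\Big),\qquad
G_\z(\bv,t)=\max_{\p\in\mathcal C}\Big\{\langle\p,\bv\rangle-\frac{\bar p\,\bar v}2-W(\p)\Big\}.
\]
The entries of $\ba-t_+\one$ lie in $[0,\frac1{2N}]$. For every $\p\in\mathbb R^n$, this gives
\[
\bar p\,\langle\p,\ba\rangle\le2\bar p^2+\frac{|\bar p|\,\|\p\|}{2N}\le3\bar p^2+\frac{\|\p\|^2}{16N^2}.
\]
Hence, the quadratic form $W$ satisfies
\begin{equation}\label{eq:W}
W(\p)\ge\frac{\bar p^2}{128}+\frac{\|\p\|^2}{2048N^2}.
\end{equation}
The map $\bv\mapsto\bv-\frac12\bar v\one$ has norm one. It follows that $G_\z$ is $1024N^2$-smooth in $\bv$, with gradient $\p-\frac12\bar p\one$, where $\p$ is the unique maximizer. Since $\bar p\,p_i\ge0$ on $\mathcal C$, the function $G_\z$ is jointly convex in $(\bv,t)$ and nondecreasing in $t$. It is also nonnegative.

We need two properties of the maximizer. Let $B$ be a set of $n/(2\tau)$ indices, and let $i\notin B$ satisfy $v_i\le v_{i'}$ for all $i'\in B$. Then:
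\begin{itemize}
\item[(a)] $v_i\le\bar p/4$.
\item[(b)] If also $a_{i'}\ge a_i+\frac1{2N\tau}$ for all $i'\in B$, then $p_i=0$.
\end{itemize}
To prove (a), let $\nu$ be the average of the $n/(2\tau)$ largest entries of $\bv$. Then $\nu\ge v_i$ and $\nu\ge\bar v$. Let $\p'\in\mathcal C$ equal $2\tau$ on these entries and zero elsewhere, so that $\bar p'=1$. The derivative of the objective at $\p$ in the direction $\p'$ is nonpositive. Using $\ba\ge0$ and $\langle\p,\p'\rangle\le2\tau\bar p$, we get
\[
\frac\nu2\le\nu-\frac{\bar v}2\le\frac1{128}\Big(8\bar p+\frac{2\tau\bar p}{4N^2}\Big)\le\frac{\bar p}8 .
\]
To prove (b), suppose that $p_i>0$. The entries of $\p$ sum to $n\bar p=2\tau\bar p\,|B|$, so some $i'\in B$ has $p_{i'}<2\tau\bar p$. Moving a small mass from $i$ to $i'$ is feasible and preserves $\bar p$. It changes the objective at the rate
\[
\frac1n\Big[v_{i'}-v_i+\frac1{128}\Big(\bar p\,(a_{i'}-a_i)-\frac{p_{i'}-p_i}{4N^2}\Big)\Big]
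>\frac{\bar p}{128n}\Big(\frac1{2N\tau}-\frac{2\tau}{4N^2}\Big)=0,
\]
which is a contradiction.

{\bf Step 2} (the functions):

The data of block $k$ are vectors $\z^k\in[0,\frac1{2N}]^n$ and $\bu^k\in\mathbb R^n$ such that
\begin{equation}\label{eq:u}
\|\bu^k\|=1,\qquad \langle\bu^k,\one\rangle=0,\qquad \min_iu^k_i\ge-\frac1{16N},\qquad \frac1n\sum_i|u^k_i|\le\frac1{16N}.
\end{equation}
Let $\mathcal D=\{\bt\in\mathbb R^M:t_1\le1,\ t_{k+1}\le\alpha t_k-1/N\text{ for }k<M\}$. This set contains the all-ones vector, and all its points have $t_k\le1$. Define
\begin{align*}
\psi_k(\bv,t)&=16N^2\big(\ell_kt-\langle\bu^k,\bv\rangle\big)_+^2+G_{\z^k}(\bv,t)+\frac12\|\bv-\ell_k\one\|^2,\\
\Phi(\x,\bt)&=\sum_{k=1}^M\big[\psi_k(\x^k,t_k)-4\ell_k^2t_k\big]+\frac12\big(\|\x\|-\sqrt N(4-t_1)\big)_+^2,\\
f(\x)&=\min_{\bt\in\mathcal D}\Phi(\x,\bt).
\end{align*}
The minimum is attained, because $\Phi\to\infty$ when some $t_k\to-\infty$. Since $\Phi-\frac12\|\x\|^2$ is jointly convex, $f$ is $1$-strongly convex.

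For fixed $\bt$, the last term of $\Phi$ is half the squared distance to a ball. It is $1$-smooth, and its gradient is $\lambda\x$ for some $\lambda\in[0,1]$. So $\Phi(\cdot,\bt)$ is smooth with constant $32N^2+1024N^2+2\le1100N^2$. If $\bt$ is a minimizer at $\x$, then $\Phi(\cdot,\bt)$ lies above the convex function $f$ and touches it at $\x$. Therefore, $f$ is differentiable and $1100N^2$-smooth, and
\begin{equation}\label{eq:grad}
\nabla f(\x)=\nabla_\x\Phi(\x,\bt).
\end{equation}

{\bf Step 3} (the minimizer):

By (\ref{eq:W}) and (\ref{eq:u}),
\[
G_{\z^k}(2\ell_k\bu^k,2)\le\max_{s\ge0}\Big\{\frac{s\ell_k}{4\tau}-\frac{s^2}{128}\Big\}=\frac{2\ell_k^2}{\tau^2}\le\frac{\ell_k^2}2 .
\]
Hence, $\psi_k(2\ell_k\bu^k,2)\le3\ell_k^2$. As $\psi_k\ge0$, the convex function $t\mapsto\min_\bv\psi_k(\bv,t)-4\ell_k^2t$ is smaller at $2$ than at $1$. It is therefore decreasing for $t\le1$. Thus, the sum in $\Phi$ is minimized by $t_k=1$ and $\x^{*k}=\arg\min_\bv\psi_k(\bv,1)$ for all $k$. Since $\psi_k$ is nondecreasing in $t$, we have $\psi_k(\x^{*k},1)\le3\ell_k^2$. This yields
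\begin{equation}\label{eq:xstar}
\langle\bu^k,\x^{*k}\rangle\ge\frac{\ell_k}2,\qquad \|\x^{*k}\|\le4\ell_k,\qquad \|\x^*\|^2\le\frac{16}{\alpha^2-1}\le8N .
\end{equation}
The last term of $\Phi$ vanishes at this point, so $\x^*$ is the minimizer of $f$.

{\bf Step 4} (the auxiliary variables):

Let $\bt$ minimize $\Phi(\x,\cdot)$, and fix $k$. For $\delta>0$, replace $t_{k'}$ by $t_{k'}-\delta\alpha^{k'-k}$ for all $k'\ge k$. The new point lies in $\mathcal D$. The linear terms $-4\ell_{k'}^2t_{k'}$ increase in total by at most $4\delta\ell_k^2(N+1)\le8N\delta\ell_k^2$, and no other term increases. Consequently, no term can decrease at a rate larger than $8N\ell_k^2$.

If $\langle\bu^k,\x^k\rangle=0$, then the first term of $\psi_k$ decreases at the rate $32N^2\ell_k^2(t_k)_+$. Hence,
\begin{equation}\label{eq:clock}
\langle\bu^k,\x^k\rangle=0\quad\Longrightarrow\quad t_k\le\frac1{4N}.
\end{equation}
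Applying the same argument with $k=1$ to the last term of $\Phi$ gives $\|\x\|\le8\sqrt N+\sqrt N(4-t_1)$. On $\mathcal D$, any positive $t_k$ forces $t_1>0$. Hence,
\begin{equation}\label{eq:near}
t_k>0\text{ for some }k\quad\Longrightarrow\quad\|\x\|\le12\sqrt N .
\end{equation}

{\bf Step 5} (choosing the data):

Regard the output as query $T+1$, and append zero queries until there are $M\tau$ queries. The data of block $k$ are chosen during queries $(k-1)\tau+1,\dots,k\tau$. Initially, all coordinates are unmarked. When the $j$th of these queries $\x$ arrives, mark the $n/(2\tau)$ unmarked coordinates of block $k$ on which $\x^k$ is largest. On them, set
\[
z^k_i=\frac{\tau+1-j}{2N\tau}.
\]
After $\tau$ queries, a set $I$ of $n/2$ coordinates of the block is still unmarked. Set $z^k_i=0$ on $I$.

Next, we choose $\bu^k$. For $i\in I$, form the vector of the values of coordinate $i$ in the nonzero queries so far. These vectors have length at most $T+1$. By Carath\'eodory's theorem, their average is a convex combination of at most $T+2$ of them. Let $\boldsymbol\pi\in\mathbb R^n$ be its vector of weights, and let $\bv=n\boldsymbol\pi-2\cdot\one_I$. Then $\bv$ is supported on $I$, and it is orthogonal to $\one$ and to block $k$ of every query so far. Moreover,
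\[
\min_iv_i\ge-2,\qquad \frac1n\sum_i|v_i|\le2,\qquad \|\bv\|\ge\sqrt{\frac n{T+2}}-\sqrt2\ge32N .
\]
So $\bu^k=\bv/\|\bv\|$ satisfies (\ref{eq:u}).

{\bf Step 6} (answering the queries):

Consider the $j$th query $\x$ of block $k$, just after the marking. Call a \emph{completion} any full set of data that Step 5 produces from some continuation of the query sequence. We show that the messages at $\x$ are the same for all completions. They can therefore be sent immediately, and they are correct for the final function.

In every completion, $\langle\bu^{k'},\x^{k'}\rangle=0$ for all $k'\ge k$. By (\ref{eq:clock}), all minimizers of $\Phi(\x,\cdot)$ lie in $\mathcal D'=\{\bt\in\mathcal D:t_k\le\frac1{4N}\}$. On $\mathcal D'$, we have $t_{k'}\le-\frac1{2N}$ for $k'>k$. In these later blocks, $\ba=0$ and the first term of $\psi_{k'}$ vanishes. So their values and gradients at $\x$ do not involve their data. The data of the earlier blocks are already fixed.

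For block $k$, put $\zeta=(\tau-j)/(2N\tau)$. In every completion, $z_i^k\le\zeta$ on the unmarked coordinates, while $z^k_i=\zeta+\frac1{2N\tau}$ on the set $B$ that has just been marked. There are two cases.

{\bf Case 1} ($t_k<-\zeta$): Here, $a_i=0$ on all unmarked coordinates, so $\ba$ does not depend on the completion.

{\bf Case 2} ($t_k\ge-\zeta$): Here, property (b) gives $p_i=0$ on all unmarked coordinates. The maximum defining $G_{\z^k}$ can thus be restricted to vectors supported on marked coordinates. For such vectors, the objective does not depend on the completion.

In both cases, $G_{\z^k}(\x^k,t_k)$ and its maximizer $\p$ are the same for all completions. Hence, so is the function $\Phi(\x,\cdot)$ on $\mathcal D'$, and we can fix a common minimizer $\bt$. The only part of (\ref{eq:grad}) that depends on the completion is $-32N^2\ell_k(t_k)_+\bu^k$. Its $i$th entry is zero unless $t_k>0$ and $i$ is unmarked. In that event, Case 2 applies. By (a), (\ref{eq:u}) and (\ref{eq:clock}), the corresponding entry of $\nabla f(\x)$ is
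\[
-\frac{\bar p}2+(1+\lambda)x^k_i-\ell_k-32N^2\ell_kt_ku^k_i\le-\ell_k+\frac{8N\ell_k}{16N}<0 .
\]
Also, $\|\x-\x^*\|<6\sqrt{8N}$ by (\ref{eq:xstar}) and (\ref{eq:near}). After the rescaling (\ref{eq:rescale}), the query is at Euclidean distance less than $6R$ from the minimizer. The partial derivative therefore lies in $(-6LR,0)$, where $Q$ is constant.

{\bf Step 7} (the error):

Since $T+1\le M_0\tau$, block $k$ of the output is orthogonal to $\bu^k$ for all $k>M_0$. By (\ref{eq:xstar}), $\|\hat\x-\x^*\|^2\ge N\ell_M^2/4$. Finally, $M/N\le T/\tau^3+5/4$, so
\[
\frac{\|\hat\x-\x^*\|}{\sqrt{8N}}\ge\frac{e^{-M/N}}{\sqrt{32}}\ge\frac1{20}\,e^{-T/\tau^3}.
\]
The rescaling (\ref{eq:rescale}) gives the stated bound.
\end{pf}

Note that the sign quantizer satisfies the assumption of Theorem~\ref{thm:lower} for every $R$. More generally, a quantizer with finitely many thresholds near the origin is constant on some interval $(-\delta,0)$. The theorem then applies with $\min\{R,\delta/(6L)\}$ in place of $R$. Thus, adding levels to a fixed quantizer can only postpone the accuracy at which the bound $\Omega(\kappa^{3/4}\log(1/\epsilon))$ takes effect. With exact gradients, $O(\sqrt\kappa\log(2\kappa R/\epsilon))$ rounds suffice in every dimension \cite{nesterov}.

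\section{Conclusion}\label{sec:conclusion}

In this paper, we have examined how a fixed quantizer affects the speed of distributed coordinate methods. We have shown that one sign per machine and round is enough for linear convergence with only a polylogarithmic dependence on the dimension. We have also shown that every deterministic algorithm using these signs is polynomially slower, in the condition number, than the accelerated gradient method. Up to logarithmic factors, the optimal exponent of $\kappa$ lies between $3/4$ and $3/2$. Its exact value remains open, as does the extension of the lower bound to randomized algorithms.

\begin{thebibliography}{99}

\bibitem{hydra}
P.~Richt\'arik and M.~Tak\'a\v{c}, ``Distributed coordinate descent method for learning with big data,'' arXiv:1310.2059, 2013.

\bibitem{source}
M.~El Gamal and L.~Lai, ``On randomized distributed coordinate descent with quantized updates,'' arXiv:1609.05539, 2016.

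\bibitem{pu}
Y.~Pu, M.~N. Zeilinger, and C.~N. Jones, ``Quantization design for distributed optimization,'' arXiv:1504.02317, 2015.

\bibitem{maintain}
S.~Magn\'usson, H.~Shokri-Ghadikolaei, and N.~Li, ``On maintaining linear convergence of distributed learning and optimization under limited communication,'' arXiv:1902.11163, 2019.

\bibitem{lin}
C.-Y. Lin, V.~Kostina, and B.~Hassibi, ``Differentially quantized gradient methods,'' {\em IEEE Trans. Inform. Theory}, vol.~68, 2022.

\bibitem{karimi}
H.~Karimi, J.~Nutini, and M.~Schmidt, ``Linear convergence of gradient and proximal-gradient methods under the Polyak--{\L}ojasiewicz condition,'' in {\em Proc. ECML PKDD}, 2016.

\bibitem{signsgd}
J.~Bernstein, Y.-X. Wang, K.~Azizzadenesheli, and A.~Anandkumar, ``signSGD: Compressed optimisation for non-convex problems,'' in {\em Proc. ICML}, 2018.

\bibitem{balles}
L.~Balles, F.~Pedregosa, and N.~Le Roux, ``The geometry of sign gradient descent,'' arXiv:2002.08056, 2020.

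\bibitem{limited}
S.~Magn\'usson, C.~Enyioha, N.~Li, C.~Fischione, and V.~Tarokh, ``Convergence of limited communication gradient methods,'' {\em IEEE Trans. Automatic Control}, vol.~63, 2018.

\bibitem{ramdas}
A.~Ramdas and A.~Singh, ``Algorithmic connections between active learning and stochastic convex optimization,'' in {\em Proc. ALT}, 2013. arXiv:1505.04214.

\bibitem{anikin}
A.~Anikin, A.~Gornov, T.~Zarodnyuk, and A.~Gasnikov, ``Greedy sign-based box splitting: exact solvable classes, sharp thresholds and order-oracle complexity,'' arXiv:2609.37444, 2026.

\bibitem{feedback}
S.~P. Karimireddy, Q.~Rebjock, S.~U. Stich, and M.~Jaggi, ``Error feedback fixes SignSGD and other gradient compression schemes,'' in {\em Proc. ICML}, 2019.

\bibitem{devolder}
O.~Devolder, F.~Glineur, and Y.~Nesterov, ``First-order methods of smooth convex optimization with inexact oracle,'' {\em Mathematical Programming}, vol.~146, pp.~37--75, 2014.

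\bibitem{ny}
A.~S. Nemirovsky and D.~B. Yudin, {\em Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{nesterov}
Y.~Nesterov, {\em Lectures on Convex Optimization}, 2nd ed. Springer, 2018.

\bibitem{rprop}
M.~Riedmiller and H.~Braun, ``A direct adaptive method for faster backpropagation learning: The RPROP algorithm,'' in {\em Proc. IEEE Intl. Conf. on Neural Networks}, pp.~586--591, 1993.

\bibitem{kashin}
B.~S. Kashin and A.~A. Saakyan, {\em Orthogonal Series}. American Mathematical Society, 1989.

\bibitem{cvar}
R.~T. Rockafellar and S.~Uryasev, ``Optimization of conditional value-at-risk,'' {\em Journal of Risk}, vol.~2, pp.~21--41, 2000.

\bibitem{kunstner}
F.~Kunstner, V.~S. Portella, M.~Schmidt, and N.~Harvey, ``Searching for optimal per-coordinate step-sizes with multidimensional backtracking,'' in {\em Proc. NeurIPS}, 2023.

\end{thebibliography}

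\end{document}
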